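# Sharp Performance Bounds for Rollout Policies with Learned Value Functions in Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rollout when the approximate value function is random and its error is controlled only at each fixed state. The closed loop then selects the states where errors are incurred, and the loss can grow faster than the hitting time. For problems with at most $q$ actions, finitely many successors per action, and hitting time at most $N$, we prove matching upper and lower bounds in three error models. For $\sigma$-sub-Gaussian errors with bias at most $\sigma$ and fixed $q$, the minimax loss of one-step control is of order $\sigma N^{3/2}/\sqrt{\log N}$. If the value function is $\sigma$-Lipschitz in Gaussian training noise, with bias at most $\sigma\sqrt{2\ell\log q}$, the minimax loss with $\ell$-step lookahead is of order $\sigma\sqrt{\log q}\,N^{5/4}\ell^{-3/4}$ for large $N/\ell$. A Boltzmann rollout attains this order, whereas exact one-step rollout can lose order $N^{3/2}$. If each action value is only accurate with probability $7/8$, then at fixed confidence and for $N\gtrsim\log q$, order $\sqrt N\log q$ independently trained value functions are necessary and sufficient for one-step control with a loss linear in $N$. We also derive termination thresholds for the minimum expected hitting-time problem. The lower bounds cover all randomized controllers with memory that have the stated lookahead and do not know the joint law of the errors.

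## 1. Introduction

In a stochastic shortest path problem, costs accrue without discounting until a terminal state is reached. Rollout controls such a system by optimizing over one or a few steps and using an approximate value function for the remainder [2].

Hansson and Wahlberg [1] bound the loss of rollout by value errors summed along the implemented trajectory. A uniform error $\varepsilon$ costs at most $2\varepsilon$ per step, and $\varepsilon<1/2$ ensures termination in the minimum-time problem. They identify the need to justify such error bounds as their main practical limitation. Statistical analysis of a learned function typically describes the error at each *fixed* state. Making that description uniform costs a factor that grows with the size of the state space or of the function class.

We ask what can be guaranteed without that factor. Each action is computed from the erroneous values, so the state gradually records information about the training noise. Later errors are evaluated at this state and need not resemble errors at a fixed state.

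The principal results determine the worst-case size of this effect and give policies that attain it (Table 1). Three conclusions follow.

- Randomizing the decision lowers the hitting-time exponent from $3/2$ to $5/4$ when training is Lipschitz in Gaussian noise, and no controller with fixed lookahead does better.
- Sub-Gaussian tails alone do not allow this improvement. Feedback can destabilize an error process that is stable along every fixed path.
- A suitably aggregated ensemble recovers the factor $2$ and the threshold $1/2$ of [1] from constant-probability accuracy alone. We find the order of the required ensemble size.

The proofs draw on adaptive data analysis, whose contribution is described in Section 3.

## 2. Problem setup and error models

Let $\mathcal X$ be a countable state space with an absorbing, cost-free terminal state $t$. The dynamics are $x_{k+1}=F(x_k,u_k,w_k)$ with independent, identically distributed disturbances. The stage cost is $f\ge0$, and $u_k\in U(x_k)$. We assume $|U(x)|\le q$ with $q\ge2$, and put $L=\log q$. Let $\tau$ be the hitting time of $t$ and $V^*$ the optimal value. Define

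$$Q_G(x,u)=f(x,u)+\mathbb E\,G(F(x,u,w)),\qquad TG(x)=\min_uQ_G(x,u),$$

and $A^*=Q_{V^*}-V^*$.

**Assumption 1 (in force throughout).** Each state-action pair has finitely many possible successors, $V^*$ is finite, and $V^*=TV^*$.

The approximation $V$ is a random function, independent of the disturbances, with $V(t)=0$. Its error is $\xi=V-V^*$. Expectations include the draw of $V$. Fix $x_0=x$ and let $J$ be the expected total cost. Telescoping, as in [1, Lemma 1], gives

$$\Delta_n:=\mathbb E\sum_{k<n}A^*(x_k,u_k)=\mathbb E\Big[\sum_{k<n}f(x_k,u_k)+V^*(x_n)\Big]-V^*(x).\tag{1}$$

Thus $J-V^*(x)\le\Delta_\infty$, and $J-V^*(x)=\Delta_N$ if $\tau\le N$.

A centered variable $X$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We use three error models.

- **(S) Sub-Gaussian errors.** For every $y$, $|\mathbb E\xi(y)|\le b(y)$ and $\xi(y)-\mathbb E\xi(y)$ is $\sigma(y)$-sub-Gaussian.
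- **(G) Gaussian training noise.** For every $y$, $|\mathbb E\xi(y)|\le b(y)$ and $V(y)$ is a $\sigma(y)$-Lipschitz function of one standard Gaussian vector $Z$ of finite dimension.
- **(P) Constant-probability accuracy.** For every $x\ne t$ and $u\in U(x)$, $\mathbb P(|Q_V(x,u)-Q_{V^*}(x,u)|>\varepsilon(x))\le1/8$, where $\varepsilon(x)>0$.

All parameters vanish at $t$. We call them *constant* if they are constant elsewhere. Model (G) implies (S) by Gaussian concentration. It includes least-squares and kernel ridge regression with fixed design and Gaussian label noise. Model (P) follows by Markov's inequality from any pointwise bound on $\mathbb E|\xi|$.

For a lookahead depth $\ell$, choose $b_+(y)\ge0$ and $\sigma_+(y)>0$ so that every policy started at $y\ne t$ satisfies

$$\mathbb E\,b(x_\ell)\le b_+(y),\qquad \mathbb E\,\sigma(x_\ell)^2\le\sigma_+(y)^2 .$$

Set $b_+(t)=\sigma_+(t)=0$. For constant parameters take $b_+=b$ and $\sigma_+=\sigma$.

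A *depth-$\ell$ controller* is any randomized rule with memory that sees costs, transitions, and values of $V$ only within $\ell$ steps of the states it has visited. It may know the error bounds and a bound on $\tau$, but it is not given the joint law of the errors. This class includes receding-horizon control, certainty-equivalent rollout, and rules that update values online.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We use the following standard facts [3].

- **(F1)** $\mathbb E_P\psi\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\psi$.
- **(F2)** If $\log(\pi/\pi')$ ranges over an interval of length $w$, Hoeffding's lemma gives $\mathrm{KL}(\pi\|\pi')\le w^2/8$ and $\mathbb E_\pi(\pi/\pi')^\lambda\le e^{\lambda(1+\lambda)w^2/8}$ for $\lambda\ge0$.
- **(F3)** For positive, locally Lipschitz $p$, the Gaussian logarithmic Sobolev inequality states $\mathbb E[p\log(p/\mathbb Ep)]\le\frac12\mathbb E[|\nabla p|^2/p]$, where $p=p(Z)$.
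- **(F4)** A $\sigma$-sub-Gaussian $X$ has $\mathbb Ee^{X^2/4\sigma^2}\le\sqrt2$. Conversely, $\mathbb Ee^{X^2/\sigma^2}\le2$ implies that $|\mathbb EX|\le\sigma$ and that $X-\mathbb EX$ is $C\sigma$-sub-Gaussian.
- **(F5)** The expected maximum $\mu_M$ of $M\ge2$ independent standard Gaussians satisfies $c\sqrt{\log M}\le\mu_M\le\sqrt{2\log M}$, and $\mu_M\sim\sqrt{2\log M}$. The upper bound also holds without independence.

## 3. Relation to existing bounds

### 3.1. Uniform errors

The bounds in [1, 2] are linear in the relevant horizon, and lookahead can divide the amplification by its depth [4]. These results concern errors that are bounded simultaneously at the states the policy may reach. Selection bias in a single decision is known as the optimizer's curse [5]. Our subject is its accumulation through the state.

### 3.2. Adaptive data analysis

Adaptive data analysis studies queries chosen in response to earlier answers [6]. Russo and Zou [7] bound selection bias by mutual information; Lemma 1 is their inequality. For $k$ jointly Gaussian queries, they obtain error $O(\sigma k^{1/4})$ by adding noise. Wang, Lei, and Fienberg [8] prove that this order is optimal. The exponent $1/4$ therefore originates in [7, 8]. Theorems 2 and 6 add the sharp dependence on lookahead and on the number of actions. The upper bound also allows nonlinear dependence on the noise.

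The lower bound of [8] does not transfer directly. A controller releases only an action, and it can test values against the Bellman equation. Lemma 2 adapts the fingerprinting method [9, 10] to this constraint.

Whether the Gaussian rate extends to sub-Gaussian queries is left open in [8]. Theorem 7 gives a negative answer when each query is only individually sub-Gaussian (Remark 1).

### 3.3. Ensembles and backtracking

Hassidim et al. [11] protect a randomized estimator against $k$ adaptive queries by privately aggregating about $\sqrt k$ copies, up to logarithmic factors. Theorem 4 follows this idea, using the exponential mechanism [12] and Rényi-divergence estimates of the kind in [13]. We obtain the exact order $\sqrt N\log q$, retain the factor $2$, and prove properness.

Rohatgi et al. [14] use backtracking to limit error amplification when sampling from a tilted distribution with an approximate value function. Their objective differs from ours, and our lower bounds do not cover unrestricted search.

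**Table 1. Order of the worst-case loss for constant error parameters and $\tau\le N$.**

| Error model | Controller | Loss | Source |
|---|---|---|---|
| Uniform | Exact rollout | $\varepsilon N$ | [1] |
| (S) or (G), $b\le\sigma$, $q\ge3$, large $N$ | Exact rollout | $\sigma\sqrt L\,N^{3/2}$ | Cor. 1, Thm. 5 |
| (S), $b\le\sigma$, fixed $q$ | Best of depth 1 | $\sigma N^{3/2}/\sqrt{\log N}$ | Thms. 3, 7 |
| (G), $b\le\sigma\sqrt{2\ell L}$, large $N/\ell$ | Best of depth $\ell$ | $\sigma\sqrt L\,N^{5/4}\ell^{-3/4}$ | Cor. 2, Thm. 6 |
| (P), $m$ copies, fixed confidence, $\log(Nq)\lesssim m\lesssim L\sqrt N$, $L\lesssim N$ | Best of depth 1 | $\varepsilon LN^{3/2}/m$ | Thms. 4, 8 |

## 4. Information in the trajectory and cost difference

Let $H_n=(x_0,u_0,\dots,x_n)$, and let $I_n=I(V;H_n)$ be its mutual information with $V$. Transitions reveal nothing further about $V$, so

$$I_{k+1}-I_k=I(V;u_k\mid H_k)\le L.\tag{2}$$

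**Lemma 1 (Selection bias [7]).** *For each history $h$, let $X_h$ be a centered, $s(h)$-sub-Gaussian function of $V$. Then $|\mathbb EX_{H_n}|\le\|s(H_n)\|_2\sqrt{2I_n}$.*

*Proof.* Let $d_h$ be the relative entropy of the law of $V$ given $H_n=h$ with respect to its unconditional law. Apply (F1) to $\lambda X_h$ and optimize over $\lambda$. This gives $|\mathbb E[X_h\mid H_n=h]|\le s(h)\sqrt{2d_h}$. Since $\mathbb Ed_{H_n}=I_n$, Cauchy–Schwarz proves the claim. ∎

Call a policy *$(\eta_i)$-greedy in blocks of length $\ell$* if, for every $i\ge0$,

$$\mathbb E\Big[\sum_{k=i\ell}^{(i+1)\ell-1}f(x_k,u_k)+V(x_{(i+1)\ell})\,\Big|\,V,H_{i\ell}\Big]\le T^\ell V(x_{i\ell})+\eta_i(x_{i\ell}).$$

Exact rollout is the case $\ell=1$, $\eta_i=0$.

**Theorem 1 (Information-weighted policy bound).** *Under (S), such a policy satisfies*

$$\Delta_{n\ell}\le\sum_{i<n}\Big\{\mathbb E[(2b_++\eta_i)(x_{i\ell})]+\|\sigma_+(x_{i\ell})\|_2\Big(\sqrt{2I_{i\ell}}+\sqrt{2I_{(i+1)\ell}}\Big)\Big\}.$$

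*Proof.* Let $P_*$ be the transition operator of a policy that is greedy for $V^*$. Then $T^\ell V\le V^*+P_*^\ell\xi$. By (1),

$$\Delta_{(i+1)\ell}-\Delta_{i\ell}\le\mathbb E\eta_i(x_{i\ell})+\mathbb E(P_*^\ell\xi)(x_{i\ell})-\mathbb E\xi(x_{(i+1)\ell}).$$

For fixed $y$, the mean of $P_*^\ell\xi(y)$ is at most $b_+(y)$. Its centered part is $\sigma_+(y)$-sub-Gaussian by Hölder's inequality. Apply Lemma 1 at time $i\ell$ to this term, and at time $(i+1)\ell$ to the last term. For the last term, use also $\mathbb Eb(x_{(i+1)\ell})\le\mathbb Eb_+(x_{i\ell})$ and $\|\sigma(x_{(i+1)\ell})\|_2\le\|\sigma_+(x_{i\ell})\|_2$. Sum over $i$. ∎

As in [1], only errors near the implemented trajectory contribute. Their weights now also depend on how much that trajectory has revealed about $V$.

**Corollary 1 (Exact rollout).** *Under (S) with constant parameters, exact rollout satisfies*

$$\Delta_N\le2bN+\tfrac43\sigma\sqrt{2L}\,N^{3/2}.$$

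*Proof.* By (2), $I_k\le kL$. By concavity, $\sqrt k+\sqrt{k+1}\le2\int_k^{k+1}\sqrt z\,dz$. ∎

## 5. Rollout need not be greedy

For a temperature $\theta>0$, define

$$\pi_G(u\mid y)\propto e^{-Q_G(y,u)/\theta},\qquad T_\theta G(y)=-\theta\log\Big(\frac1{|U(y)|}\sum_ue^{-Q_G(y,u)/\theta}\Big).$$

The mean of $Q_G$ under $\pi_G$ equals $T_\theta G$ minus $\theta$ times the relative entropy of $\pi_G$ with respect to the uniform law. Hence

$$\sum_u\pi_G(u\mid y)Q_G(y,u)\le T_\theta G(y)\le TG(y)+\theta L.\tag{3}$$

### 5.1. Gaussian training noise

*Boltzmann rollout* operates in blocks of $\ell$ steps. At the start of block $i$, unless $t$ has been reached, it sets

$$\theta=\sigma_+(x_{i\ell})\sqrt{\frac2{\ell L}}\,(i+1)^{1/4},\qquad G_j=T_\theta^{\ell-j}V .$$

At step $j=0,\dots,\ell-1$ of the block it samples from $\pi_{G_{j+1}}$. The policy has depth $\ell$ and needs no bound on the hitting time.

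**Theorem 2 (Boltzmann rollout).** *Under (G), for every $n$,*

$$\Delta_{n\ell}\le2\sum_{i<n}\mathbb Eb_+(x_{i\ell})+(2+\sqrt2)\sqrt{\ell L}\sum_{i<n}(i+1)^{1/4}\|\sigma_+(x_{i\ell})\|_2 .$$

*Proof.* Iterating (3) shows that the policy is greedy in blocks with

$$\eta_i=\ell L\theta=\sqrt{2\ell L}\,(i+1)^{1/4}\sigma_+ .$$

*Information.* Let $p_h(z)$ be the probability of history $h$ given $Z=z$. Only finitely many histories of each length are possible. Summing (F3) over them gives

$$I_n\le I(Z;H_n)\le\tfrac12\mathbb E|\nabla\log p_{H_n}(Z)|^2.\tag{4}$$

This use of (F3) is known; see [15]. The gradient in (4) is the sum of the gradients of the log-probabilities of the selected actions. Given $Z$, these are martingale differences, so their second moments add.

*One block.* Fix $Z$ at a point where all relevant values are differentiable. Write $y_0,u_0,\dots,y_\ell$ for the block. Differentiation with respect to $Z$ gives

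$$\nabla G_j(y)=\sum_u\pi_{G_{j+1}}(u\mid y)\nabla Q_{G_{j+1}}(y,u),\qquad \nabla Q_{G_{j+1}}(y,u)=\mathbb E\nabla G_{j+1}(F(y,u,w)).$$

Consequently,

$$\nabla G_0(y_0),\ \nabla Q_{G_1}(y_0,u_0),\ \nabla G_1(y_1),\ \dots,\ \nabla V(y_\ell)$$

is a martingale. Moreover,

$$\nabla\log\pi_{G_{j+1}}(u_j\mid y_j)=-\theta^{-1}\big(\nabla Q_{G_{j+1}}(y_j,u_j)-\nabla G_j(y_j)\big),$$

which is $-1/\theta$ times one of its increments. By orthogonality, the whole block contributes at most

$$\theta^{-2}\,\mathbb E[|\nabla V(y_\ell)|^2\mid Z,y_0]\le\frac{\sigma_+(y_0)^2}{\theta^2}=\frac{\ell L}{2\sqrt{i+1}}$$

to the second moment in (4).

Summing over blocks gives $2I_{(i+1)\ell}\le\ell L\sqrt{i+1}$. Insert this estimate and $\eta_i$ into Theorem 1. ∎

The $\ell$ decisions of a block share the variance of a single terminal error. This is how lookahead reduces the information released.

**Corollary 2 (Hitting-time form).** *Under (G) with constant parameters, suppose Boltzmann rollout has $\mathbb E\tau^3\le N^3$, where $N\ge\ell$. Then*

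$$J-V^*(x)\le C\big(bN/\ell+\sigma\sqrt L\,N^{5/4}\ell^{-3/4}\big).$$

*Proof.* Markov's inequality gives $\mathbb P(\tau>i\ell)\le\min\{1,(N/i\ell)^3\}$. Use $\|\sigma_+(x_{i\ell})\|_2=\sigma\,\mathbb P(\tau>i\ell)^{1/2}$ and $\mathbb Eb_+(x_{i\ell})=b\,\mathbb P(\tau>i\ell)$ in Theorem 2, and let $n\to\infty$. ∎

### 5.2. Sub-Gaussian errors

**Theorem 3 (Bound from tails alone).** *Assume (S) with constant $b\le\sigma$, and let $N\ge2$. The policy $\pi_V$ with $\theta^2=8\sigma^2N/\log N$ satisfies*

$$\Delta_N\le C\sigma LN^{3/2}/\sqrt{\log N}.$$

*Proof.* Put $\varepsilon_V(y)=\max_u|Q_V(y,u)-Q_{V^*}(y,u)|$. By (2) and (F2),

$$I_{k+1}-I_k\le\mathbb E\,\mathrm{KL}\big(\pi_V(\cdot\mid x_k)\,\|\,\pi_{V^*}(\cdot\mid x_k)\big)\le\frac{\mathbb E\varepsilon_V(x_k)^2}{2\theta^2}.$$

For fixed $y$, (F4) gives $\mathbb E\exp(\varepsilon_V(y)^2/8\sigma^2)\le e^{1/4}\sqrt2\,q\le2q$. Applying (F1) conditionally on $H_k$ yields

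$$\mathbb E\varepsilon_V(x_k)^2\le8\sigma^2(I_k+\log2q).$$

Thus $I_k+\log2q$ grows by a factor of at most $1+4\sigma^2/\theta^2$ per step, and $I_N\le\sqrt N\log2q\le2L\sqrt N$. Theorem 1 and (3) now give

$$\Delta_N\le N\big(2\sigma+\theta L+4\sigma\sqrt L\,N^{1/4}\big),$$

which implies the claim. ∎

Here information can grow exponentially: a larger selected error causes a faster leak. Theorem 7 shows that this feedback really occurs.

## 6. Ensemble rollout and constant-probability accuracy

Let $V_1,\dots,V_m$ be independent copies of $V$. For each $(y,u)$, delete the $\lfloor m/4\rfloor$ largest and the $\lfloor m/4\rfloor$ smallest of the numbers $Q_{V_i}(y,u)$. Call the average of the rest $\widehat Q(y,u)$. *Ensemble rollout* samples from

$$\pi(u\mid y)\propto\exp\big(-\widehat Q(y,u)/(\kappa\varepsilon(y))\big).$$

Call $y\ne t$ *good* if, for each action, at most $m/4$ members have error exceeding $\varepsilon(y)$. The terminal state is also good. Let $\tau_0$ be the first time a state that is not good is visited.

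**Theorem 4 (Ensemble bound).** *Assume (P). Let $n\ge1$, $0<\delta\le1/2$, and*

$$m\ge64\log(2nq/\delta),\qquad\kappa=\frac{512\sqrt{n\log(2/\delta)}}m.$$

*Then $\mathbb P(\tau_0<n)\le\delta$, and every good state satisfies*

$$\sum_u\pi(u\mid y)A^*(y,u)\le(2+\kappa L)\varepsilon(y).\tag{5}$$

*In particular, if every trajectory has $\tau\le n$ and total cost at most $\bar J$, then*

$$J-V^*(x)\le(2+\kappa L)\,\mathbb E\sum_{k<\tau}\varepsilon(x_k)+\delta\bar J.$$

*Proof.* At a good state all retained values are within $\varepsilon(y)$ of $Q_{V^*}(y,u)$. Inequality (3), applied to $\widehat Q$, gives (5). The cost bound follows from the first two claims by stopping (1) at $\tau_0\wedge n$. It remains to bound $\mathbb P(\tau_0<n)$.

*An auxiliary policy.* Clip each $Q_{V_i}(y,u)$ to $Q_{V^*}(y,u)\pm\varepsilon(y)$ before trimming. The resulting policy agrees with $\pi$ at good states, so the law of $\tau_0$ is unchanged. We analyze this policy.

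Replacing one member changes each clipped trimmed mean by at most $4\varepsilon(y)/m$. The log-ratio of the action probabilities therefore ranges over an interval of length $8/(m\kappa)$. Let $p(h)$ and $p'(h)$ be the probabilities of an $n$-step history under two ensembles that differ in one member. Applying (F2) at each step gives

$$\sum_hp(h)^{1+\lambda}p'(h)^{-\lambda}\le e^{\lambda(1+\lambda)\rho},\qquad\rho=\frac{8n}{(m\kappa)^2}.\tag{6}$$

*Decoupling.* Put $p_i(h)=\mathbb E[p(h)\mid V_1,\dots,V_i]$. Replacing $V_i$ by an independent copy in this conditional expectation produces $p_{i-1}(h)$. The function $(a,a')\mapsto a^{1+\lambda}(a')^{-\lambda}$ is jointly convex. Hence (6) implies

$$\mathbb E\big(p_i(H_n)/p_{i-1}(H_n)\big)^\lambda\le e^{\lambda(1+\lambda)\rho}.$$

By Hölder's inequality, the same bound holds for $\mathbb E\Lambda^{\lambda/m}$, where $\Lambda=p_m(H_n)/p_0(H_n)$. Take $\lambda=128\log(2/\delta)$. Then $(1+\lambda)\rho\le1/128$, and Markov's inequality gives

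$$\mathbb P(\Lambda>e^{m/64})\le e^{-\lambda/128}=\delta/2.$$

The variable $\Lambda$ is the density of the joint law of the ensemble and $H_n$ with respect to the product of their laws. By Hoeffding's inequality, a fixed state fails to be good with probability at most $qe^{-m/32}$. Therefore

$$\mathbb P(\tau_0<n,\ \Lambda\le e^{m/64})\le e^{m/64}\,nq\,e^{-m/32}\le\delta/2.\qquad∎$$

At fixed $\delta$, a sufficiently large multiple of $L\sqrt n$ members brings the coefficient in (5) arbitrarily close to $2$.

## 7. Tightness of the bounds

An *instance* consists of a control problem and a law for $V$. All instances in this section are finite and deterministic, with constant error parameters.

### 7.1. Exact rollout

**Theorem 5 (Sharp constant).** *Fix $q\ge3$ and $\sigma>0$. There are instances with $\tau\le N$ and centered, jointly Gaussian errors of variance at most $\sigma^2$ on which exact rollout loses at least*

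$$\big(\tfrac43\mu_{q-1}-o(1)\big)\sigma N^{3/2},\qquad N\to\infty.$$

*Proof.* Fix $\alpha\in(0,1)$ and an integer $k_0\ge1$, and write $\mu=\mu_{q-1}$. Take as states the words $a_1\cdots a_k$ over $q-1$ letters, with $k\le N-1$. Words of length $N-1$ lead to $t$ at no cost. At shorter words, $q-1$ actions append a letter.

These actions are free for $k<k_0$ and cost $(2-\alpha)\sigma\mu\sqrt k$ otherwise. For $k\ge k_0$ there is also a free exit through a separate side state to $t$. Thus $V^*=0$.

Let $Z_{k,a}$ be independent standard Gaussians. Put $R_k=k^{-1/2}\sum_{j\le k}Z_{j,a_j}$ and $R_0=0$. Set $V=0$ at the empty word, $V=-\sigma R_k$ at the side state of $a_1\cdots a_k$, and

$$V(a_1\cdots a_ka)=\sigma\big(\sqrt{1-\alpha^2}\,R_k+\alpha Z_{k+1,a}\big).$$

Until it exits, rollout appends the letter with the smallest $Z_{k+1,a}$. Along this sequence of letters, almost surely, $R_k/\sqrt k\to-\mu$ and $\min_aZ_{k+1,a}/\sqrt k\to0$. Since $2-\alpha<1+\sqrt{1-\alpha^2}$, continuing is strictly preferred for all large $k$.

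Choose $k_0$, independently of $N$, so that with probability at least $1-\alpha$ no exit is taken. The loss is then at least

$$(1-\alpha)(2-\alpha)\sigma\mu\sum_{k_0\le k<N-1}\sqrt k.$$

Let $N\to\infty$ and then $\alpha\to0$. ∎

By (F5), the constant in Corollary 1 is sharp as $q\to\infty$.

### 7.2. Tree instances

A *tree instance* consists of successive rounds, followed by one step from a leaf to $t$. A round lasts $2\ell$ steps. The first $\ell$ select a word $a$ from a set of at most $q^\ell$ words, and the last $\ell$ are forced. The state lists all previous actions.

Round $k$ has a gap vector $\gamma_k\ge0$ whose smallest entry is zero. The only cost is paid in the final step and equals

$$D=\sum_k\gamma_{k,a_k}.$$

Thus $J-V^*(x)=\mathbb ED$. At a state of round $k$, $V^*$ is the sum of the earlier selected gaps plus the minimum of $\gamma_{k,a}$ over words consistent with that state.

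We set $V=V^*$ at the leaves and at the first state of each round. At the other states of round $k$, we define $V$ by the same formula with $\gamma_k$ replaced by a random vector $Y_k$. This vector may depend on the earlier words.

We draw the instance parameters at random, independently across rounds. A bound on the average over these parameters then holds for some fixed instance.

By *the past* we mean the controller's random seed and all variables of earlier rounds. The forced steps hide later rounds and the final cost. Given the past, a depth-$\ell$ controller therefore selects $a_k$ as a function of $Y_k$ alone.

**Lemma 2 (Good decisions reveal noise).** *Let $s,\nu>0$, $g\sim\mathcal N(0,s^2I_M)$, $a^*=\arg\min_a g_a$, and $\gamma_a=g_a-g_{a^*}$. For $i$ in a finite set, let*

$$Y^i_a=\gamma_a+\nu(Z^i_a+Z^i_0),\qquad a=1,\dots,M,$$

*where the $Z$'s are independent standard Gaussians, independent of $g$. Let $\hat a$ be a function of these observations, and put $S^i=Z^i_{\hat a}-\mathbf 1\{\hat a=a^*\}Z^i_0$. Then*

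$$\mathbb E\sum_iS^i=\frac\nu{s^2}\,\mathbb Eg_{\hat a}.$$

*Proof.* If there are no observations, both sides vanish. Otherwise let $\phi_a(\gamma)$ be the probability of selecting $a$, regarded as a function on $\mathbb R^M$. It is smooth with bounded gradient. Differentiating the Gaussian density gives

$$\nu\,\partial_a\phi_a=\mathbb E\Big[\mathbf 1\{\hat a=a\}\sum_iZ^i_a\,\Big|\,\gamma\Big],\qquad \nu\sum_{a'}\partial_{a'}\phi_a=\mathbb E\Big[\mathbf 1\{\hat a=a\}\sum_iZ^i_0\,\Big|\,\gamma\Big].$$

Almost everywhere,

$$\frac{\partial}{\partial g_a}\phi_a(\gamma(g))=\partial_a\phi_a-\mathbf 1\{a=a^*\}\sum_{a'}\partial_{a'}\phi_a .$$

Gaussian integration by parts gives $\mathbb E[g_a\phi_a]=s^2\,\mathbb E[\partial\phi_a(\gamma(g))/\partial g_a]$. Sum over $a$. ∎

The common noise $Z_0^i$ accounts for the Bellman equation, which tells the controller that the smallest gap is zero.

### 7.3. Gaussian training noise

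**Theorem 6 (Lower bound for every depth-$\ell$ controller).** *Let $q\ge2$, $\ell\ge1$, $\sigma>0$, and let $K\ge C$ be an integer. For every depth-$\ell$ controller there is a tree instance with $\tau=4K\ell+1$ that satisfies (G) with $b=\sigma\sqrt{2\ell L}$ and*

$$\mathbb P\big(D<c\,\sigma\sqrt{\ell L}\,K^{5/4}\big)\le e^{-c\sqrt K}.$$

*For $\ell=1$ the errors are centered and jointly Gaussian.*

*Proof.* Put $M=q^\ell$, $\mu=\mu_M$, $\nu=\sigma/\sqrt2$, $s=\sigma K^{1/4}$, and $d=s\mu/8$.

*Construction.* The first $K$ rounds are independent copies of Lemma 2 with one observation vector. The $g_k$ are instance parameters, and the $Z$'s are training noise. Let $S_k$ be the statistic of round $k$, and put

$$R=(2K)^{-1/2}\sum_{k\le K}S_k .$$

For a fixed instance and a fixed path, $R$ is linear in $Z$ with coefficient norm at most one.

Each of the next $K$ rounds has two words. Its gap vector is $(0,d)$ or $(d,0)$, with equal probabilities, and

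$$Y_{k,a}=\gamma_{k,a}+\sigma\omega_{k,a}R .$$

The parameters $\omega_{k,a}$ are independent and uniform on $[-1,1]$.

In every round, $Y_{k,a}-\gamma_{k,a}$ is linear in $Z$ with norm at most $\sigma$. Taking minima preserves the Lipschitz constant and, by (F5), adds bias at most $\sigma\sqrt{2\log M}$. Thus (G) holds. For $\ell=1$, each such minimum is over a single word.

*First phase.* By Lemma 2, $X_k=S_k-\nu s^{-2}g_{k,a_k}$ are martingale differences. They satisfy

$$|X_k|\le\max_a|Z_{k,a}|+|Z_{k,0}|+\max_a|g_{k,a}|/s .$$

The right side is independent of the past. By Gaussian concentration and (F4), $X_k$ is conditionally $C\mu$-sub-Gaussian. Since $\nu^2/s^2=1/(2\sqrt K)$,

$$\mathbb P\Big(\sum_{k\le K}X_k>\frac{\nu K\mu}{4s}\Big)\le e^{-c\sqrt K}.$$

Gaussian concentration also gives

$$\mathbb P\Big(\sum_{k\le K}\min_ag_{k,a}>-\tfrac34Ks\mu\Big)\le e^{-K\mu^2/32}.$$

Exclude these two events. If the first $K$ selected gaps sum to more than $Ks\mu/4$, the required loss has been incurred. Otherwise $\sum_{k\le K} g_{k,a_k}\le-Ks\mu/2$, so $\sum_{k\le K} S_k\le-\nu K\mu/(4s)$. Hence

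$$\sigma|R|\ge\frac{\sigma^2\sqrt K\mu}{8s}=d.$$

*Second phase.* Suppose $\sigma|R|\ge d$. Given the past and the gap vector, $Y_k$ is uniform on a square of side $2\sigma|R|$ centered at that vector. The two possible squares share at least one quarter of their area. Every decision is therefore wrong with conditional probability at least $1/8$.

By Azuma's inequality, at least $K/16$ decisions are wrong, except with probability $e^{-K/128}$. Thus $D\ge Ks\mu/128$ outside events of total probability at most $3e^{-c\sqrt K}$. Apply (F5) and adjust the constants. ∎

This matches Corollary 2 in $\sigma$, $q$, $N$, and $\ell$. In this error class, lookahead of order $N^{1/3}$ is necessary and sufficient for a worst-case loss $O(\sigma\sqrt L\,N)$.

### 7.4. Sub-Gaussian errors

**Theorem 7 (Tails alone are insufficient).** *Let $K\ge4$ be an integer and $\sigma>0$. For every depth-one controller there is a two-action tree instance with $\tau=2K+1$ that satisfies (S) with $b=\sigma$ and*

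$$\mathbb ED\ge c\,\sigma K^{3/2}/\sqrt{\log K}.$$

*Proof.* It suffices to establish (S) with both parameters at most $C\sigma$ and then rescale. For a standard Gaussian $W$, put

$$c_1=\mathbb E\tanh|W|,\qquad\alpha=\frac{2\log K}K,\qquad s=\frac{c_1\sigma}{8\sqrt\alpha}.$$

*Construction.* Use $K$ rounds with actions $a=\pm1$. The parameters $g_k$ are independent $\mathcal N(0,s^2)$ variables. The training noise consists of independent uniform signs $\zeta_k$. Starting from $r_1=0$, define

$$r_{k+1}=(1-\alpha)r_k+\sqrt\alpha\,a_k\zeta_k,\qquad \nu_k=\min\Big\{\sigma\sqrt{1+r_k^2},\ \frac{c_1s}4\Big\}.$$

With $y_k=g_k+\nu_k\zeta_k$, set

$$\gamma_{k,a}=\tfrac12(|g_k|-ag_k),\qquad Y_{k,a}=\tfrac12(|y_k|-ay_k).$$

Along a fixed path, $r_k$ is a linear combination of independent signs whose squared coefficients sum to at most one. It is therefore $1$-sub-Gaussian. The error in round $k$ is at most $\nu_k$ in absolute value. By (F4), $\mathbb E\exp(\xi^2/4\sigma^2)\le e^{1/4}\sqrt2<2$ at every state, which gives (S).

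*One round.* Condition on the past and drop the index $k$. Write $\beta=\nu/s\le c_1/4$, and let $\bar\gamma$ be the conditional expected selected gap. Bayes' formula gives $\mathbb E[\zeta\mid y]=\tanh(\beta y/s)$. For $a=\pm1$,

$$a\tanh(\beta y/s)\ge\beta\tanh(|y|/s)-\beta(|y|-ay)/s.$$

The variable $|y|/s$ stochastically dominates $|W|$, and $|y|-ay\le2\gamma_a+2\nu$. Hence

$$\mathbb E[a\zeta]\ge\beta\big(c_1/2-2\bar\gamma/s\big).\tag{7}$$

*Drift.* Let $\Psi=\operatorname{arsinh}$, so that $\Psi'(r)=(1+r^2)^{-1/2}$ and $|\Psi''|\le1$. On every path, $|r_k|\le\alpha^{-1/2}$ and $|r_{k+1}-r_k|\le2\sqrt\alpha$. Taylor's formula gives, conditionally on the past,

$$\mathbb E\Psi(r_{k+1})-\Psi(r_k)\ge\sqrt\alpha\,\Psi'(r_k)\,\mathbb E[a\zeta]-3\alpha.\tag{8}$$

We claim that the right side is at least $\alpha(1-C\bar\gamma/s)$.

If $\nu=\sigma\sqrt{1+r_k^2}$, then $\sqrt\alpha\,\Psi'(r_k)\beta=8\alpha/c_1$, and the claim follows from (7).

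Otherwise $\beta=c_1/4$ and $\Psi'(r_k)\le C\sqrt\alpha$, so the right side of (8) is at least $-C\alpha$. In this case $\bar\gamma\ge cs$. Indeed, when $|y|<\nu$, the two possible values $y\pm\nu$ of $g$ have opposite signs. The Bayes loss is therefore $s$ times a positive number depending only on $\beta$. The claim follows after increasing $C$.

Summing over rounds gives

$$\alpha K-C\alpha\,\mathbb ED/s\le\mathbb E\Psi(r_{K+1})\le\log(1+2\alpha^{-1/2})\le\log K=\alpha K/2.$$

Thus $\mathbb ED\ge Ks/(2C)$, as required. ∎

The recursion for $r_k$ is stable along each fixed path. A controller with small loss correlates $a_k$ with $\zeta_k$ and makes it unstable.

**Remark 1 (Sub-Gaussian queries).** Suppose a procedure sees only the values of $2K$ adaptively chosen queries, each $\sigma$-sub-Gaussian about its mean. Suppose it estimates each mean with expected absolute error at most $E$. Query both successors in every round above and choose the smaller estimate. This is a depth-one controller with loss at most $2K(E+\sigma)$. Hence

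$$E\ge c\sigma\sqrt{K/\log K}-\sigma,$$

which excludes the Gaussian rate $\sigma K^{1/4}$ of [7, 8] in this setting.

### 7.5. Ensembles

**Theorem 8 (Necessary ensemble size).** *Let $K\ge\max\{2,L\}$ be an integer, $m\ge1$, $\varepsilon>0$, and*

$$0<\Gamma\le c\,\varepsilon LK^{3/2}/m.$$

*For every depth-one controller using $m$ independent copies of $V$, there is a tree instance with $\tau=2K+1$ that satisfies (P), has $D\le C\Gamma$ on every path, and has $\mathbb ED\ge\Gamma$.*

*Proof.* Put $\mu=\mu_q$, $\nu=\varepsilon/4$, and $s=4\Gamma/(K\mu)$. Use $K$ rounds of Lemma 2 with $M=q$, giving each member its own noise.

Member $i$ is *active* in round $k$ if all partial sums $\sum_{j\le k'}S^i_j$ with $k'<k$ are at least $-4\sqrt K$. An active member reports $Y^i_k$ as in the lemma. An inactive member reports the zero vector.

Along a fixed path, the partial sums form a Gaussian martingale with total variance at most $2K$. A member is therefore inactive with probability at most $e^{-4}$. Also, $\mathbb P(\nu|Z_a+Z_0|>\varepsilon)\le2e^{-4}$. Since $3e^{-4}<1/8$, (P) holds.

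The past determines the active members. Applying Lemma 2 conditionally gives

$$\mathbb E\sum_kg_{k,a_k}=\frac{s^2}\nu\sum_{i=1}^m\mathbb E\sum_{k:\,i\text{ active}}S^i_k .$$

Each inner sum is at least $-4\sqrt K-\max_k|S^i_k|$. By (F5) and $L\le K$, its expectation is at least $-C\sqrt K$. Therefore

$$\mathbb ED\ge Ks\mu-Cs^2m\sqrt K/\nu\ge Ks\mu/2=2\Gamma,$$

provided the constant $c$ in the hypothesis is small enough.

Finally, $D\le\bar D:=\sum_k(\max_ag_{k,a}-\min_ag_{k,a})$ and $\mathbb E\bar D^2\le C\Gamma^2$. For a large absolute $C'$, the event $\{\bar D>C'\Gamma\}$ contributes at most $\Gamma$ to $\mathbb ED$. Some parameter value outside this event has conditional expected loss at least $\Gamma$. ∎

These instances have $\bar J=C\Gamma$, so the failure term in Theorem 4 is at most $\Gamma/2$ for a small absolute $\delta$. The term of order $\varepsilon LN^{3/2}/m$ in that theorem thus cannot be reduced.

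## 8. Minimum expected hitting time and interpretation

In this section every nonterminal step costs one, and the error parameters are constant. Call a policy *proper* from $x$ if $\mathbb E\tau<\infty$.

**Corollary 3 (Termination threshold).** *Consider model (G) with $b\le\sigma\sqrt{2\ell L}$.*

*(a) For every positive multiple $N$ of $\ell$, Boltzmann rollout satisfies*

$$\mathbb P(\tau>N)\le\frac{V^*(x)}N+7\sigma\sqrt L\,N^{1/4}\ell^{-3/4}.$$

*(b) Let $B=4K\ell+1$ with $K\ge C$, and let $\sigma\ge C\ell^{3/4}B^{-1/4}L^{-1/2}$. For every depth-$\ell$ controller there is a finite instance in this model with $V^*(x)=B$ and*

$$\mathbb P\big(\tau\le Be^{c\sqrt K}\big)\le e^{-c\sqrt K}.$$

*Proof.* By (1), $N\,\mathbb P(\tau>N)\le V^*(x)+\Delta_N$. Theorem 2 gives (a).

For (b), join $j$ independent copies of the construction in Theorem 6, followed by a forced path of $B$ steps to $t$. Give every step unit cost and replace the leaf transition as follows.

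- If $D\le B$, move to the next copy with probability $D/B$, and otherwise terminate.
- If $D>B$, remain at the leaf with probability $(D-B)/(1+D-B)$, and otherwise move to the next copy.

For the last copy, the forced path takes the place of the next copy. By backward induction, each leaf has optimal value $1+D$ and each copy starts with optimal value $B$. Within a copy, $V^*$ is its former value plus the known number of remaining steps. Add the same number to $V$.

The proof of Theorem 6 applies to each copy conditionally on the earlier ones. By the condition on $\sigma$, the event $D<B$ has probability at most $e^{-c\sqrt K}$ in each copy. If it never occurs, then $\tau>jB$. Take $j=\lceil e^{c\sqrt K/3}\rceil$, apply a union bound, and fix the parameters. ∎

For one-step control with centered Gaussian errors, the tolerable standard deviation is thus of order $V^*(x)^{-1/4}L^{-1/2}$. An ensemble restores a threshold that does not depend on the distance to the target.

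**Corollary 4 (Properness with an ensemble).**

*(a) Assume (P) and $V^*\le B$ on $\mathcal X$, with $B$ a positive integer. Use the policy of Theorem 4 with $n=B$, drawing a new independent ensemble every $B$ steps. Put $\bar e=(2+\kappa L)\varepsilon$. If $\bar e+2\delta<1$, the policy is proper and*

$$\mathbb E\tau\le\frac{V^*(x)+2\delta B}{1-\bar e-2\delta}.$$

*The expected number of ensembles used is at most $1+\mathbb E\tau/B$.*

*(b) Let $\rho\ge1$, $K\ge\max\{2,L\}$, and $m\le c\,\varepsilon L\sqrt K/\rho$. For every depth-one controller that has only $m$ copies during the first $2K$ steps, there is an instance satisfying (P) with*

$$V^*(x)=2K+1,\qquad\max V^*\le C\rho K,\qquad\mathbb E\tau\ge(1+\rho)V^*(x).$$

*Proof.* Consider $B$ steps with a new ensemble from a state $y\ne t$. Stop (1) at $\tau_0\wedge\tau\wedge B$ and use (5). On the event $\tau_0<B$, bound the elapsed time plus the final optimal value by $2B$. This gives

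$$(1-\bar e)\,\mathbb E[\tau\wedge B]+\mathbb EV^*(x_B)\le V^*(y)+2\delta B.$$

Sum over the first $j$ such periods. The number of them that start before termination is at most $1+(\tau\wedge jB)/B$. Thus

$$(1-\bar e-2\delta)\,\mathbb E[\tau\wedge jB]\le V^*(x)+2\delta B.$$

Letting $j\to\infty$ proves (a).

For (b), use Theorem 8 with $\Gamma=3\rho K$. Give every step unit cost and replace the final step by a geometric holding time of mean $1+D$. Shift $V$ as in Corollary 3. Then $\mathbb E\tau=2K+1+\mathbb ED$. ∎

For every fixed $\varepsilon<1/2$, ensembles of size $O(L\sqrt B)$ therefore give properness. With a larger constant, the bound in (a) approaches the bound $V^*(x)/(1-2\varepsilon)$ of [1], up to an arbitrarily small multiple of $B$. By (b), this order of ensemble size is needed for a bounded performance ratio.

## 9. Implications, scope, and limitations

### 9.1. Which statistical guarantee is needed

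A pointwise error bar cannot simply be substituted for the local error in [1]. Theorem 5 exhibits an additional factor of order $\sqrt{NL}$. Theorems 2 and 7 show further that marginal tails do not determine attainable performance. The way the errors depend on the training noise also matters.

### 9.2. Size of the state space

Suppose only $n_X$ states are reachable and $\tau\le N$. Under (S) with constant parameters, a maximal inequality and [1] bound the loss of exact rollout by $2N(b+\sigma\sqrt{2\log 2n_X})$. Our upper bounds are useful when this factor is large, as in problems whose state records a long sequence of decisions. The lower-bound instances have exponentially many states.

### 9.3. Limitations

The guarantees include the randomness of training and do not certify a particular trained function. The pointwise error bounds must still be justified. The lower bounds concern local controllers that are not given the joint error law. For $\ell>1$, Theorem 6 uses errors with the stated nonzero bias. The absolute constants in Theorem 4 are not optimized. Continuous action sets are not treated.

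## 10. Discussion and conclusions

With a learned value function, the occupation weights of a rollout policy depend on the errors that they weight. Theorem 1 measures this dependence by the information in the trajectory. The lower bounds show that a local controller cannot make good decisions without releasing such information.

The resulting worst-case loss is superlinear in the hitting time. Its order is $N^{3/2}/\sqrt{\log N}$ for one-step control with sub-Gaussian errors and a fixed number of actions. It is $N^{5/4}$ for fixed lookahead under Gaussian training noise. Order $\sqrt N\log q$ independent value functions restore the linear bound at fixed confidence. Whether a polynomial amount of search of unrestricted depth can do so with a single value function remains open.
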